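# Marginal values and second-order conditions for Lipschitz constraints in 2-smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar estimated the subgradients of the optimal value function of an inf-bounded $C^2$ program in $\mathbb R^n$ by second-order multiplier vectors. We extend this estimate to a lower semicontinuous objective and finitely many locally Lipschitz constraints on a Hilbert space, or any 2-smooth Banach space. Every limiting subgradient is a limit of multipliers for which the ordinary Lagrangian satisfies an approximate second-order condition at a nearly optimal point. The condition holds on the subspace annihilated by one generalized gradient of each active constraint. No constraint qualification, compactness or existence of solutions is needed. The version for Clarke subgradients requires the optimal value function to be lower semicontinuous. Under Rockafellar's hypotheses the multiplier sets are exactly his. The main tool is a variational principle that linearizes Lipschitz constraints.

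*Key words:* Marginal values, second-order conditions, Lipschitz programming, augmentable multipliers, variational principles.

## 1. Introduction

Let $E$ be a real Banach space, let $f_0:E\to(-\infty,\infty]$ be lower semicontinuous (lsc), and let $f_1,\dots,f_m:E\to\mathbb R$ be locally Lipschitz. For $u\in\mathbb R^m$ consider

$$
(P_u)\qquad\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)+u_i\ \begin{cases}\le0,& i=1,\dots,s,\\ =0,& i=s+1,\dots,m.\end{cases}
$$

Write $F(u)$ for the set of feasible points at which $f_0$ is finite, $p(u)$ for the optimal value, and $X(u)$ for the possibly empty set of optimal solutions. A closed abstract constraint can be absorbed in $f_0$. Put

$$
I(u,x)=\{i\mid f_i(x)+u_i=0\},\qquad l_0(x,y)=\sum_{i=1}^m y_if_i(x),\qquad l(x,y)=f_0(x)+l_0(x,y).
$$

Throughout, $E$ is assumed *2-smooth*: there are $c\ge1$ and functionals $Jx\in E^*$, with $\|Jx\|=\|x\|$, such that

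$$
\|x+h\|^2\le\|x\|^2+2\langle Jx,h\rangle+c\|h\|^2\qquad\text{for all }x,h\in E. \tag{1.1}
$$

Hilbert spaces and $L^q$, $2\le q<\infty$, are examples. Such spaces are reflexive.

Our subject is the second-order information carried by subgradients of $p$. Let $\hat\partial p$ denote the Fréchet subgradients. Consider sequences $u^k\to u$ with $p(u^k)\to p(u)$ and $y^k\in\hat\partial p(u^k)$. The limits of $y^k$ form the limiting subdifferential $\partial_Lp(u)$. The limits of $t_ky^k$, with $t_k\to0^+$, form the singular subdifferential $\partial_L^\infty p(u)$. We reserve $\partial$ for Clarke's generalized gradient and $p^\uparrow$ for the associated subderivative, or marginal value. If $p$ is finite at $u$ and lsc near $u$, then

$$
\partial p(u)=\operatorname{cl\,co}[\partial_Lp(u)+\partial_L^\infty p(u)], \tag{1.2}
$$

$$
p^\uparrow(u;v)=\sup\{y\cdot v\mid y\in\partial_Lp(u)\}\quad\text{if } y\cdot v\le0\text{ for all }y\in\partial_L^\infty p(u), \tag{1.3}
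$$

$$
p\text{ is Lipschitz near }u\iff\partial_L^\infty p(u)=\{0\}; \tag{1.4}
$$

see [16, Theorem 3.57] and [21, Chapters 8 and 9].

Gauvin [9] bounded $\partial p(u)$ by first-order multipliers. Rockafellar [20] sharpened that bound for $C^2$ data on $\mathbb R^n$, as follows. Consider the limits $M$ of subspaces

$$
M^k=\{w\mid\nabla f_i(x^k)\cdot w=0,\ i\in I(u,x)\},\qquad x^k\to x. \tag{1.5}
$$

Let $R(u,x)$ consist of the Kuhn–Tucker multipliers $y$ at $x$ for which $\nabla_x^2l(x,y)$ is positive semidefinite on some such $M$. Define $R_0(u,x)$ in the same way with $l_0$ in place of $l$.

**Theorem 1** (Rockafellar [20, Theorem 6 and its corollary]). *Suppose $E=\mathbb R^n$, all $f_i$ are $C^2$, and the problem is inf-bounded: for each $\alpha$, the sets $\{x\in F(u')\mid f_0(x)\le\alpha\}$ are bounded locally uniformly in $u'$. If $p(u)<\infty$, then*

$$
\partial p(u)\subset\operatorname{cl\,co}\Big[\bigcup_{x\in X(u)}R(u,x)+\bigcup_{x\in X(u)}R_0(u,x)\Big].
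$$

*The closure can be omitted if the second union is a pointed cone. If that union is $\{0\}$, then $p$ is Lipschitz near $u$.*

The first-order estimate is known for Lipschitz data [19], in infinite dimensions [17], and in directional forms [5, 15]. To our knowledge, the second-order estimate has not been obtained for nonsmooth constraints.

The closest second-order results concern optimality conditions. Arutyunov [3] and Arutyunov and Karamzin [4] treat smooth abnormal problems by conditions on subspaces of finite codimension, and a sequential condition for smooth problems appears in [2]. Nonsmooth conditions are available for $C^{1,1}$ data [1], prox-regular objectives [12], and data with second-order directional derivatives [14]. Ioffe and Penot [11] allow lsc functions in finite dimensions, using second-order subjets of the separate functions at separate points. The second-order sum rule behind that approach fails in Hilbert space [8].

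The obstacle is easy to describe. Subgradients of $p$ lead to minima of an augmented Lagrangian. For smooth constraints, the augmenting term is to second order a quadratic form of rank at most $m$. For Lipschitz constraints it can conceal negative curvature in every direction. For example, take $f_0(x)=-|x|^2$ on $\mathbb R^n$ and the equality constraint $|x|+u=0$. Then $0\in\hat\partial p(0)$, although $l(\cdot,0)$ is negative definite.

We show that arbitrarily small changes of the point, parameter and multiplier remove this obstacle. They produce generalized gradients $a_i\in\partial f_i(x)$, all at the same point, such that

$$
l(x+h,y)\ge l(x,y)+\langle g,h\rangle-\varepsilon\|h\|^2-r\sum_{i\in I(u,x)}\langle a_i,h\rangle^2\qquad\text{for }h\text{ near }0, \tag{1.6}
$$

with $\varepsilon$ and $\|g\|$ as small as desired. Our main result, Theorem 4, estimates $\partial_Lp(u)$ and $\partial_L^\infty p(u)$ by limits of such multipliers. Beyond the standing assumptions it needs only that $p(u)$ be finite. If $p$ is lsc near $u$, the conclusions of Theorem 1 follow, with these limits in place of the two unions.

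Section 2 proves the variational principle, and Section 3 relates (1.6) to augmentability. Section 4 contains the estimates and examples showing why assumptions on the space and the constraints are needed. Section 5 gives necessary conditions for local optimality.

For nonsmooth data our conditions involve neighboring points. Under the hypotheses of Theorem 1 they give Rockafellar's sets, not smaller ones. The advance is the removal of differentiability, finite dimensionality and inf-boundedness.

## 2. A variational principle for Lipschitz constraints

When the base point $x$ is understood, write $\Delta\psi(h)=\psi(x+h)-\psi(x)$.

**Theorem 2.** *Let $E$ be 2-smooth. Let $\psi:E\to(-\infty,\infty]$ be lsc with finite infimum, and let $f_1,\dots,f_m$ be Lipschitz on $E$, where $m=0$ is allowed. Given $\delta\in(0,1]$ and $\Lambda>0$, there exist $x\in E$, $g\in E^*$, $\eta_i\in(0,\delta]$ and $a_i\in\partial f_i(x)$ such that $\psi(x)\le\inf\psi+\delta$, $\|g\|\le\delta$, and*

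$$
\Delta\psi(h)+\sum_i\eta_i\Delta f_i(h)\ge\langle g,h\rangle-\delta\|h\|^2+\Lambda\sum_i\big(\Delta f_i(h)-\langle a_i,h\rangle\big)^2 \tag{2.1}
$$

*for all $h$ near $0$. If $x_0$ is a given minimizer of $\psi$, one can also require $\|x-x_0\|\le\delta$.*

The case $m=0$ is due to Borwein and Preiss [6], whose iteration we follow. The new feature is the last sum, with $\Lambda$ arbitrarily large. We build it from infinitely many small perturbations. Each combines sup-convolution, as in Lasry and Lions [13], with an exponential barrier of the kind used in Hopf's lemma. The idea of approaching a point of differentiability through successive perturbations goes back to Preiss [18].

**Proposition 1.** *Let $f$ be $L$-Lipschitz on $E$, let $\nu,t>0$, and put $\tau=\nu t$. There is a function $\gamma:E\to[e^{-L^2/\nu},1]$, with $\log\gamma$ Lipschitz, having the following property. For each $x$ there is $b=b_t(x)\in E^*$, independent of $\nu$ and of norm at most $L$, such that $\theta=\tau^2\gamma$ and $d(h)=\Delta f(h)-\langle b,h\rangle$ satisfy*

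$$
\Delta\theta(h)\ge-\tau\gamma(x)d(h)-c\nu\gamma(x)\|h\|^2\qquad\text{for all }h, \tag{2.2}
$$

$$
\Delta\theta(h)\ge-\tau\gamma(x)d(h)-c\nu\gamma(x)\|h\|^2+\tfrac12\gamma(x)d(h)^2-O(\|h\|^3). \tag{2.3}
$$

*Moreover, if $f^\circ$ denotes Clarke's directional derivative, then*

$$
\limsup_{t\to0^+}\langle b_t(x),w\rangle\le f^\circ(x;w)\qquad\text{for all }w\in E. \tag{2.4}
$$

**Proof.** Put

$$
f^t(x)=\sup_z\{f(x+z)-\|z\|^2/t\}.
$$

The supremum can be restricted to $\|z\|\le Lt$. The function $f^t$ is $L$-Lipschitz, and $0\le f^t-f\le L^2t$.

Let $z_n$ be a bounded maximizing sequence at $x$. Using $z_n-h$ in the supremum at $x+h$, we get from (1.1)

$$
f^t(x+h)\ge f(x+z_n)-\|z_n\|^2/t+(2/t)\langle Jz_n,h\rangle-(c/t)\|h\|^2.
$$

A weak cluster point $b$ of $(2/t)Jz_n$ therefore satisfies

$$
\Delta f^t(h)\ge\langle b,h\rangle-(c/t)\|h\|^2\qquad\text{for all }h. \tag{2.5}
$$

In particular $\|b\|\le L$. Taking $h=t^2w$ gives

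$$
\langle b,w\rangle\le ct\|w\|^2+\sup_{\|z\|\le Lt}\frac{f(x+z+t^2w)-f(x+z)}{t^2},
$$

which proves (2.4).

Now let $\gamma=\exp[(f^t-f-L^2t)/\tau]$, and put $\sigma=-d(h)-(c/t)\|h\|^2$. By (2.5),

$$
\Delta\theta(h)\ge\tau^2\gamma(x)(e^{\sigma/\tau}-1).
$$

The inequality $e^z-1\ge z$ gives (2.2). Since $\sigma=O(\|h\|)$ and $\sigma^2=d(h)^2+O(\|h\|^3)$, Taylor's formula gives (2.3). ∎

In (2.3), the loss in curvature is only of order $\nu$ times the coefficient of $d(h)^2$. That coefficient has a positive lower bound independent of $t$. We can therefore accumulate it over successively smaller scales at a small total cost.

**Proof of Theorem 2.** Let $L$ be a common Lipschitz constant. Fix $\kappa>0$ with $(7c+L+2)\kappa\le\delta/2$, and put $\beta_j=\kappa2^{-j-1}$ for $j\ge0$.

*Step 1: the iteration.* We construct lsc functions $\psi_j$, numbers $\rho_j>0$, and nonempty closed sets

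$$
S_j=\{z\mid\psi_j(z)\le\inf\psi_j+\rho_j\}.
$$

Let $\rho_0=\beta_0\delta^2/2$. Choose $x_0$ with $\psi(x_0)\le\inf\psi+\rho_0$, taking the given minimizer if there is one. Put $\psi_0=\psi+\beta_0\|\cdot-x_0\|^2$. Every $z\in S_0$ has $\psi_0(z)\le\inf\psi+2\rho_0$, and hence $\|z-x_0\|\le\delta$ and $\psi(z)\le\inf\psi+\delta$.

The steps $j\ge1$ will be divided into consecutive blocks $\ell=1,2,\dots$. For a step $j$ in block $\ell$, let $\nu_j=\kappa2^{-\ell}$, and let $i_j\in\{1,\dots,m\}$ be congruent to $\ell$ modulo $m$. Choose $t_j\in(0,2^{-j}]$ so that $\tau_j=\nu_jt_j$ satisfies $\tau_j^2\le\rho_{j-1}/2$. Proposition 1, applied to $f_{i_j},\nu_j,t_j$, supplies $\gamma_j$ and $\theta_j$. Choose $\delta_j\in(0,2^{-j}]$ such that

$$
\gamma_j(z)\le2\gamma_j(z')\qquad\text{whenever }\|z-z'\|\le\delta_j. \tag{2.6}
$$

(If $m=0$, take $\theta_j=0$ and $\delta_j=2^{-j}$, and omit the blocks and Step 3.)

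Put $\rho_j=\min\{\beta_j\delta_j^2/2,\ \rho_{j-1}/4\}$ and $\tilde\psi_j=\psi_{j-1}-\theta_j$. Choose $x_j$ with $\tilde\psi_j(x_j)\le\inf\tilde\psi_j+\rho_j$, and set

$$
\psi_j=\tilde\psi_j+\beta_j\|\cdot-x_j\|^2.
$$

A block ends as soon as the sum of $\gamma_j(x_j)$ over its steps reaches $2$. Within a block these numbers have a fixed positive lower bound and are at most $1$. Each block is therefore finite, and its sum lies in $[2,3]$.

For $z\in S_j$ we have

$$
\tilde\psi_j(z)+\beta_j\|z-x_j\|^2\le\inf\tilde\psi_j+2\rho_j.
$$

Thus $\|z-x_j\|\le\delta_j$. Since $0\le\theta_j\le\tau_j^2$, also

$$
\psi_{j-1}(z)\le\inf\psi_{j-1}+2\rho_j+\tau_j^2\le\inf\psi_{j-1}+\rho_{j-1}.
$$

So the sets $S_j$ decrease to a single point $x$. From now on $\gamma_j$ means $\gamma_j(x)$. By (2.6), the sum of $\gamma_j$ over each block lies in $[1,6]$. Consequently

$$
\sum_j\nu_j\gamma_j\le6\kappa,\qquad\sum_j\tau_j\gamma_j\le\kappa,\qquad\sum_{j:\,i_j=i}\gamma_j=\infty\quad\text{for each }i. \tag{2.7}
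$$

*Step 2: summation.* Letting $j\to\infty$ in $\psi_j(x)\le\psi_j(x+h)+\rho_j$ gives

$$
\Delta\psi(h)\ge\sum_{j\ge1}\Delta\theta_j(h)-\sum_{j\ge0}\beta_j\big(\|x+h-x_j\|^2-\|x-x_j\|^2\big).
$$

Let $b_j$ and $d_j$ be given by Proposition 1 at $x$. Define

$$
\eta_i=\sum_{j:\,i_j=i}\tau_j\gamma_j,\qquad g=\sum_{j\ge1}\tau_j\gamma_jb_j-2\sum_{j\ge0}\beta_jJ(x-x_j).
$$

Then $0<\eta_i\le\kappa$ and $\|g\|\le(L+2)\kappa$. For any finite set $G$ of steps, apply (2.3) to $j\in G$ and (2.2) to the other steps. Together with (1.1) and (2.7), this yields

$$
\Delta\psi(h)+\sum_i\eta_i\Delta f_i(h)\ge\langle g,h\rangle-7c\kappa\|h\|^2+\tfrac12\sum_{j\in G}\gamma_jd_j(h)^2-O(\|h\|^3). \tag{2.8}
$$

*Step 3: the generalized gradients.* Fix $i$. By (2.7), the steps with $i_j=i$ can be divided into consecutive finite groups $G_n$ with $\sum_{j\in G_n}\gamma_j\ge4\Lambda$. Let $\bar b_n$ be the mean of the $b_j$, $j\in G_n$, with weights $\gamma_j$. Convexity of the square gives

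$$
\tfrac12\sum_{j\in G_n}\gamma_jd_j(h)^2\ge2\Lambda\big(\Delta f_i(h)-\langle\bar b_n,h\rangle\big)^2.
$$

A subsequence of $\bar b_n$ converges weakly to some $a_i$. By (2.4), $\langle a_i,w\rangle\le f_i^\circ(x;w)$ for all $w$, so $a_i\in\partial f_i(x)$.

Mazur's lemma provides a finite convex combination $b$ of the $\bar b_n$ with $2\Lambda\|b-a_i\|^2\le\delta/(4m)$. Let $G^i$ be the union of the groups occurring in this combination. By convexity again,

$$
\tfrac12\sum_{j\in G^i}\gamma_jd_j(h)^2\ge2\Lambda\big(\Delta f_i(h)-\langle b,h\rangle\big)^2\ge\Lambda\big(\Delta f_i(h)-\langle a_i,h\rangle\big)^2-\frac{\delta}{4m}\|h\|^2.
$$

Take $G=\bigcup_iG^i$ in (2.8). For small $h$ the cubic remainder is at most $\delta\|h\|^2/4$. Since $7c\kappa\le\delta/2$, we obtain (2.1). ∎

## 3. Augmentability and second-order multiplier vectors

Let $\varphi(x,u)$ equal $f_0(x)$ if $x\in F(u)$, and $\infty$ otherwise. This function is lsc, and $p(u)=\inf_x\varphi(x,u)$.

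Fix $\varepsilon>0$ and $x\in F(u)$, and put $I=I(u,x)$. Let $A_\varepsilon(u,x)$ be the set of $y$ for which there are $r>0$ and $g\in E^*$, with $\|g\|\le\varepsilon$, such that

$$
\varphi(x+h,u+v)-\varphi(x,u)\ge\langle g,h\rangle+y\cdot v-\varepsilon\|h\|^2-r|v|^2 \tag{3.1}
$$

for $(h,v)$ near $0$. This is a local, approximate form of the augmentability used in [20]. Taking $h=0$ shows that $y_i=0$ for $i\notin I$ and $y_i\ge0$ for $i\le s$.

Let $Q_\varepsilon(u,x)$ be the set of $y$ with the following two properties. First, $y_i=0$ for $i\notin I$, and $y_i>0$ for $i\in I$ with $i\le s$. Second, there are $r>0$, $\|g\|\le\varepsilon$ and $a_i\in\partial f_i(x)$ such that

$$
\begin{aligned}
l(x+h,y)-l(x,y)\ge{}&\langle g,h\rangle-\varepsilon\|h\|^2-r\sum_{i\in I}\langle a_i,h\rangle^2\\
&+2r\sum_{i\in I}\big(\Delta f_i(h)-\langle a_i,h\rangle\big)^2
\end{aligned} \tag{3.2}
$$

for $h$ near $0$. The last sum is nonnegative, so (3.2) implies (1.6). In particular,

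$$
l(x+h,y)+l(x-h,y)-2l(x,y)\ge-2\varepsilon\|h\|^2\qquad\text{for small }h\in\bigcap_{i\in I}\ker a_i. \tag{3.3}
$$

We keep the last sum in (3.2) because it makes the condition sufficient for augmentability.

**Theorem 3.** *One has $Q_\varepsilon(u,x)\subset A_\varepsilon(u,x)$. Conversely, if $y\in A_\varepsilon(u,x)$, there exist $u'$, $x'\in F(u')$ and $y'\in Q_{2c\varepsilon}(u',x')$ with $(u',x',y',f_0(x'))$ arbitrarily close to $(u,x,y,f_0(x))$.*

**Proof.** Suppose $y\in Q_\varepsilon(u,x)$ and $x+h\in F(u+v)$, with $(h,v)$ small. Put $t_i=-\Delta f_i(h)$. Since

$$
\langle a_i,h\rangle^2\le2t_i^2+2\big(\Delta f_i(h)-\langle a_i,h\rangle\big)^2,
$$

inequality (3.2) gives

$$
\Delta f_0(h)\ge\langle g,h\rangle-\varepsilon\|h\|^2+\sum_{i\in I}(y_it_i-2rt_i^2).
$$

For an equality constraint, $t_i=v_i$. For an active inequality, $t_i\ge v_i$, and $t\mapsto y_it-2rt^2$ increases near $0$ because $y_i>0$. We may thus replace each $t_i$ by $v_i$. This proves (3.1) with $2r$ in place of $r$.

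Conversely, suppose (3.1) holds. For $i\in I$ put $\pi_i(t)=y_it+rt^2$, except that $\pi_i(t)=r\max\{t,0\}^2$ when $i\le s$ and $y_i=0$. In both cases

$$
\pi_i(t+t')\le\pi_i(t)+\pi_i'(t)t'+rt'^2. \tag{3.4}
$$

In (3.1), take $v_i=-\Delta f_i(h)$ in the first case, $v_i=-\max\{\Delta f_i(h),0\}$ in the second, and $v_i=0$ for $i\notin I$. It follows that $x$ minimizes

$$
\psi(z)=f_0(z)+\sum_{i\in I}\pi_i\big(f_i(z)-f_i(x)\big)-\langle g,z-x\rangle+\varepsilon\|z-x\|^2
$$

over a small closed ball $B$ about $x$. Choose $B$ so that the constraint functions are Lipschitz on it and the inactive constraints stay inactive. Set $\psi=\infty$ off $B$, and extend the restrictions $f_i|_B$, $i\in I$, to Lipschitz functions on $E$.

Apply Theorem 2 with $\Lambda=6r$ and with $\delta$ smaller than the radius of $B$. Denote the resulting objects by $x',g',\eta_i,a_i$. The point $x'$ is interior to $B$, so the extensions do not affect $\partial f_i(x')$. For $i\in I$ put

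$$
u_i'=-f_i(x'),\qquad y_i'=\pi_i'\big(f_i(x')-f_i(x)\big)+\eta_i.
$$

For $i\notin I$ put $u_i'=u_i$ and $y_i'=0$. Then $x'\in F(u')$ and $I(u',x')=I$.

As $\delta\to0$, we have $(u',x',y')\to(u,x,y)$ and $\psi(x')\to\psi(x)$, hence also $f_0(x')\to f_0(x)$. For small $\delta$, every active inequality has $y_i'>0$. This follows by continuity if $y_i>0$, and from $\pi_i'\ge0$ and $\eta_i>0$ if $y_i=0$.

Now take increments at $x'$, and write $e_i=\Delta f_i(h)-\langle a_i,h\rangle$ and $g''=g+g'-2\varepsilon J(x'-x)$. Combining (2.1), (3.4) and (1.1), we obtain

$$
l(x'+h,y')-l(x',y')\ge\langle g'',h\rangle-(c\varepsilon+\delta)\|h\|^2-r\sum_{i\in I}\Delta f_i(h)^2+6r\sum_{i\in I}e_i^2.
$$

Since $\Delta f_i(h)^2\le2\langle a_i,h\rangle^2+2e_i^2$, this gives (3.2) with $2r$ in place of $r$. For small $\delta$, both $\|g''\|$ and $c\varepsilon+\delta$ are at most $2c\varepsilon$. ∎

The next proposition connects augmentability with subgradients without assuming that optimal solutions exist.

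**Proposition 2.** *Let $\bar p$ be either $p$ or its lsc hull. Suppose $\bar p(\bar u)$ is finite and $\bar y\in\hat\partial\bar p(\bar u)$. For each $\varepsilon\in(0,1)$ there exist $u$, $x\in F(u)$ and $y\in A_\varepsilon(u,x)$ with*

$$
|u-\bar u|\le\varepsilon,\qquad|y-\bar y|\le9\varepsilon,\qquad|f_0(x)-\bar p(\bar u)|\le(1+|\bar y|)\varepsilon.
$$

**Proof.** Choose $\delta\in(0,\varepsilon]$ such that $\bar p(\bar u+v)\ge\bar p(\bar u)+\bar y\cdot v-\varepsilon|v|$ for $|v|\le\delta$. With $r=4\varepsilon/\delta$, define

$$
\Phi(x,v)=\varphi(x,\bar u+v)-\bar p(\bar u)-\bar y\cdot v+r|v|^2\qquad\text{for }|v|\le\delta,
$$

and $\Phi=\infty$ otherwise. Then $\Phi$ is lsc, $\Phi(x,v)\ge r|v|^2-\varepsilon\delta$, and $\inf\Phi\le0$.

The space $E\times\mathbb R^m$, with norm $(\|x\|^2+|v|^2)^{1/2}$, satisfies (1.1). Apply Theorem 2 there, with no constraint functions and with tolerance $\varepsilon\delta$. We get a point $(x,v)$ with $\Phi(x,v)\le\varepsilon\delta$ and a functional $(g,\zeta)$ of norm at most $\varepsilon$ satisfying (2.1).

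Since $r|v|^2\le2\varepsilon\delta$, we have $|v|<\delta$. Expanding the quadratic term in $\Phi$ therefore gives

$$
y:=\bar y-2rv+\zeta\in A_\varepsilon(\bar u+v,x),\qquad|y-\bar y|\le9\varepsilon.
$$

Finally, $f_0(x)-\bar p(\bar u)-\bar y\cdot v=\Phi(x,v)-r|v|^2$ lies in $[-\varepsilon\delta,\varepsilon\delta]$. ∎

## 4. Estimates in terms of nonsmooth second-order conditions

Consider sequences

$$
u^k\to u,\qquad x^k\in F(u^k),\qquad y^k\in Q_{\varepsilon_k}(u^k,x^k). \tag{4.1}
$$

Call $y$ an *ordinary limit* if $\varepsilon_k\to0$ and $y^k\to y$. Call it a *singular limit* if $t_k\varepsilon_k\to0$ and $t_ky^k\to y$ for some $t_k\to0^+$.

For $x\in F(u)$, let $K^2(u,x)$ be the set of ordinary limits along sequences with $x^k\to x$ and $f_0(x^k)\to f_0(x)$. Let $K_0^2(u,x)$ consist of $0$ and the singular limits along such sequences. When $p(u)$ is finite, define $Y^2(u)$ and $Y_0^2(u)$ in the same way, requiring of the points $x^k$ only that $f_0(x^k)\to p(u)$.

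These conditions refine the first-order ones. Indeed, the functional $g$ in (3.2) is a Fréchet subgradient of the Lagrangian, and the Lipschitz constant of $l(\cdot,y^k)-l(\cdot,y)$ near $x$ tends to zero as $y^k\to y$. Every $y\in K^2(u,x)$ thus satisfies $0\in\partial_Ll(\cdot,y)(x)$, together with the usual sign and complementarity conditions.

**Proposition 3.**

(a) *The four sets are unchanged if $Q_{\varepsilon_k}$ is replaced by $A_{\varepsilon_k}$ in (4.1). They are closed. The set $Y_0^2(u)$ is a cone containing every limit of $t_ky^k$ with $t_k\to0^+$ and $y^k\in Y^2(u)$. The same holds for $K_0^2(u,x)$ and $K^2(u,x)$.*

(b) *Suppose that*

$$
\text{every sequence }x^k\in F(u^k)\text{ with }u^k\to u,\ f_0(x^k)\to p(u)\text{ has a convergent subsequence.} \tag{4.2}
$$

*Then*

$$
Y^2(u)=\bigcup_{x\in X(u)}K^2(u,x),\qquad Y_0^2(u)=\bigcup_{x\in X(u)}K_0^2(u,x).
$$

(c) *If $E=\mathbb R^n$ and all $f_i$ are $C^2$, then $K^2(u,x)=R(u,x)$ and $K_0^2(u,x)=R_0(u,x)$.*

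**Proof.** The first assertion in (a) follows from Theorem 3. The cone property follows by rescaling $t_k$. For closedness and the assertion about limits, select a sufficiently late term from the defining sequence of each given vector.

In (b), a cluster point $x$ of $x^k$ is feasible and has $f_0(x)\le p(u)$ by lower semicontinuity. Hence $x\in X(u)$ and $f_0(x^k)\to f_0(x)$. This shows that $X(u)\ne\emptyset$ and gives the inclusions $\subset$. The reverse inclusions are immediate.

For (c), take (4.1) with $x^k\to x$. For large $k$ we have $I(u^k,x^k)\subset I(u,x)$. In (3.2), $a_i=\nabla f_i(x^k)$. With $M^k$ as in (1.5), it follows that

$$
|\nabla_xl(x^k,y^k)|\le\varepsilon_k,\qquad w\cdot\nabla_x^2l(x^k,y^k)w\ge-2\varepsilon_k|w|^2\quad\text{for }w\in M^k. \tag{4.3}
$$

Pass to a subsequence along which $M^k$ converges, and take limits, first multiplying by $t_k$ in the singular case. This gives $K^2\subset R$ and $K_0^2\subset R_0$.

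Conversely, let $y$ belong to $R(u,x)$ or $R_0(u,x)$, with $M=\lim M^k$ along $x^k\to x$. Put $u_i^k=-f_i(x^k)$ for $i\in I(u,x)$, and $u_i^k=u_i$ otherwise. Let $\mathbf 1$ be the indicator vector of $I(u,x)$. Take $y^k=y+\mathbf 1/k$ in the first case, and $y^k=ky+\mathbf 1$ with $t_k=1/k$ in the second.

Then (4.3) holds with $\varepsilon_k=o(1)$ or $\varepsilon_k=o(k)$, respectively, and we can make its second inequality strict for $w\ne0$. For large $r$, the form

$$
\tfrac12h\cdot\nabla_x^2l(x^k,y^k)h+\varepsilon_k|h|^2+r\sum_{i\in I(u,x)}\big(\nabla f_i(x^k)\cdot h\big)^2
$$

is positive definite. The last sum in (3.2) is $O(|h|^4)$. Thus $y^k\in Q_{\varepsilon_k}(u^k,x^k)$ for large $k$. ∎

**Theorem 4.** *Let $E$ be 2-smooth, $f_0$ lsc, and $f_1,\dots,f_m$ locally Lipschitz. If $p(u)$ is finite, then*

$$
\partial_Lp(u)\subset Y^2(u),\qquad\partial_L^\infty p(u)\subset Y_0^2(u). \tag{4.4}
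$$

*If in addition $p$ is lsc near $u$, then*

$$
\partial p(u)\subset\operatorname{cl\,co}[Y^2(u)+Y_0^2(u)], \tag{4.5}
$$

$$
p^\uparrow(u;v)\le\sup_{y\in Y^2(u)}y\cdot v\quad\text{whenever }y\cdot v\le0\text{ for all }y\in Y_0^2(u), \tag{4.6}
$$

*and the following assertions hold.*

(a) *The closure in (4.5) can be omitted if $Y_0^2(u)$ is pointed, in particular if $s=m$.*

(b) *If $Y_0^2(u)=\{0\}$, then $p$ is Lipschitz near $u$, and $Y^2(u)$ is nonempty and compact.*

**Proof.** Let $\bar u^k\to u$, $p(\bar u^k)\to p(u)$ and $\bar y^k\in\hat\partial p(\bar u^k)$. For each $k$, apply Proposition 2 with a sufficiently small tolerance, and then Theorem 3. This produces $x^k\in F(u^k)$ and $y^k\in Q_{1/k}(u^k,x^k)$ with

$$
|u^k-\bar u^k|+|y^k-\bar y^k|+|f_0(x^k)-p(\bar u^k)|\le1/k.
$$

Limits of $\bar y^k$ are therefore ordinary limits, and limits of $t_k\bar y^k$ are singular limits. This proves (4.4). Formulas (4.5) and (4.6) follow from (1.2) and (1.3).

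For (a) we use [20, Proposition 3]. It states that $\operatorname{co}[C+C_0]$ is closed if $C$ is closed and $C_0$ is a closed pointed cone containing $0$ and all limits of $t_ky^k$ with $t_k\to0^+$, $y^k\in C$. Here pointed means that no sum of nonzero elements is zero. Our Proposition 3(a) supplies the other hypotheses. If $s=m$, then $Y_0^2(u)\subset\mathbb R^m_+$ is pointed.

In (b), Lipschitz continuity follows from (1.4). Hence $\partial_Lp(u)$ and $Y^2(u)$ are nonempty. If the closed set $Y^2(u)$ were unbounded, $Y_0^2(u)$ would contain a unit vector by Proposition 3(a). ∎

Inf-boundedness in $\mathbb R^n$ implies both (4.2) and lower semicontinuity of $p$. Theorem 1 is thus a special case, by Proposition 3(b) and (c).

**Remark.** Every element of $K^2(u,x)$ is a limit of actual subgradients for slightly perturbed local problems. Take a defining sequence (4.1) with functionals $g^k$. Replace $f_0$ by $f_0-\langle g^k,\cdot\rangle+2\varepsilon_k\|\cdot-x^k\|^2$, restricted to a small ball about $x^k$. By Theorem 3 and (3.1), $x^k$ is the unique solution of this problem at $u^k$, and $y^k$ is a Fréchet subgradient of its optimal value function. A local estimate that is closed under these perturbations therefore cannot omit any element of $K^2(u,x)$.

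The following consequence has no derivatives in its hypotheses. Write $D^2\psi(z;h)=\psi(z+h)+\psi(z-h)-2\psi(z)$.

**Corollary.** *Under the standing assumptions, suppose $p$ is finite at $u$ and lsc near $u$, and that (4.2) holds. Let $O\supset X(u)$ be an open set on which $f_0$ is finite, and let $C,\sigma>0$. Assume that for each $z\in O$:*

(i) *$D^2f_0(z;h)\le C\|h\|^2$ for small $h$;*

(ii) *for every unit vector $y$ with $y_1,\dots,y_s\ge0$, there is a subspace of dimension $m+1$ on which $\sum_iy_iD^2f_i(z;h)\le-\sigma\|h\|^2$ for small $h$.*

*Then $p$ is Lipschitz near $u$, and $|y|\le C/\sigma$ for all $y\in\partial p(u)$.*

**Proof.** Let $z\in O$ and $0\ne y\in Q_\varepsilon(u',z)$. The subspace in (ii) for $y/|y|$ meets $\bigcap_i\ker a_i$ nontrivially. By (3.3), $\sigma|y|\le C+2\varepsilon$. For $x\in X(u)$, it follows that $K_0^2(u,x)=\{0\}$ and that $K^2(u,x)$ lies in the ball of radius $C/\sigma$. Apply Proposition 3(b) and Theorem 4. ∎

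**Example 1** (the gain over first-order estimates). On $\mathbb R^2$ let $\omega(z)=|z|^2+(|z_1|+|z_2|)^2$. For $x=(x',x'')\in\mathbb R^2\times\mathbb R^2$, take one equality constraint, with

$$
f_0(x)=\omega(x')+\omega(x''),\qquad f_1(x)=\omega(x')-\omega(x'').
$$

Then $p(u)=|u|$ and $X(0)=\{0\}$. The data have points of nondifferentiability in every neighborhood of $0$, so Theorem 1 does not apply. Their generalized gradients at $0$ are $\{0\}$, so the ordinary and singular first-order multiplier sets are both $\mathbb R$.

For $|y|>1$, the second differences of $l(\cdot,y)$ along one of the two factors are at most $-2(|y|-1)|h|^2$. By (3.3), every $Q_\varepsilon$ lies in $[-1-\varepsilon,1+\varepsilon]$. Hence $Y_0^2(0)=\{0\}$ and $Y^2(0)=[-1,1]=\partial p(0)$.

**Example 2** (the assumption on the space). Let $E=\ell^q$ with $1<q<2$, and take $f_0(x)=\exp(-\|x\|^q)$ and $f_1(x)=x_1$. Then $p\equiv0$. For the unit coordinate vectors $e_j$, the second difference of $l(\cdot,y)$ at $x$ with increment $te_j$ tends to $2f_0(x)(e^{-|t|^q}-1)$ as $j\to\infty$. This has no lower bound of order $-t^2$. All the sets $Q_\varepsilon$ are therefore empty, and (4.4) fails.

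**Example 3** (continuous constraints do not suffice). Let $\Omega$ consist of the $x\in\ell^2$ for which some $\xi\in[-1,1]$ satisfies

$$
W(x):=\sum_{j\ge1}j^4(2^jx_j-\xi)^4\le1.
$$

The number $\xi=\xi(x)$ is the uniform limit of $2^jx_j$ on $\Omega$, so it is continuous there. The bound $|x_j|\le2^{1-j}$ and Fatou's lemma show that $\Omega$ is compact and $W$ is lsc. Let $f_1$ be a continuous extension of $\xi$ to $\ell^2$. Let $f_0=W-\xi^2$ on $\Omega$ and $f_0=\infty$ elsewhere. With an equality constraint, $p(u)=-u^2$ for $|u|\le1$.

Suppose that $W(x)<1$ and $|\xi(x)|<1$, as holds at nearly optimal points for $u$ near $0$. Suppose also that, for some $y$, $g$ and $C$,

$$
l(x+h,y)-l(x,y)\ge\langle g,h\rangle-C\|h\|^2\qquad\text{for small }h.
$$

Put $\sigma_j=2^jx_j-\xi(x)$. Varying $x_j$ alone leaves $\xi$ fixed and gives $g_j=4j^42^j\sigma_j^3$. Thus $\sigma_j^2\le(2^{-j}\|g\|)^{2/3}$.

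Next add $2^{-j}t$ to $x_j$ for every $j>n$. This increases $\xi$ by $t$ and moves $x$ by at most $2^{-n}|t|$. Comparing the terms in $t^2$ gives $6\sum_{j\le n}j^4\sigma_j^2-1\ge-C4^{-n}$. Letting $n\to\infty$, we find

$$
6\|g\|^{2/3}\sum_{j\ge1}j^42^{-2j/3}\ge1.
$$

So $g$ cannot be small in (1.6), whatever functionals $a_i$ are allowed.

## 5. Necessary conditions for local optimality

The problem $(P_u)$ is *calm* at a locally optimal solution $x$ if there is no sequence $(z^k,v^k)\to(x,0)$, with $v^k\ne0$ and $z^k\in F(u+v^k)$, along which $[f_0(z^k)-f_0(x)]/|v^k|\to-\infty$. The next theorem extends [20, Theorems 7 and 8] and adds an inequality that allows the multiplier to vary with the direction.

**Theorem 5.** *Under the standing assumptions, let $x$ be locally optimal in $(P_u)$. Suppose that $K_0^2(u,x)=\{0\}$ or that $(P_u)$ is calm at $x$. Then there are a nonempty compact set $D\subset K^2(u,x)$ and a constant $C$ such that*

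$$
f_0(z)\ge f_0(x)+\min_{y\in D}y\cdot v-o(|v|)-C\|z-x\|^4 \tag{5.1}
$$

*for all $z\in F(u+v)$ near $x$, as $v\to0$. In the first case $K^2(u,x)$ is itself compact.*

**Proof.** Choose a closed ball $B$ about $x$, of radius at most $1$, on which $x$ is optimal and $f_0\ge f_0(x)-1$. Define

$$
\Phi_k(z,v)=\varphi(z,u+v)-f_0(x)+k|v|+k\|z-x\|^4\qquad\text{for }z\in B,
$$

and $\Phi_k=\infty$ otherwise. Squaring (1.1) gives

$$
\|w+h\|^4\le\|w\|^4+4\|w\|^2\langle Jw,h\rangle+6c\|w\|^2\|h\|^2+O(\|h\|^3). \tag{5.2}
$$

We first show that $\Phi_k\ge0$ for some $k$. Under calmness, after shrinking $B$, this holds for all large $k$ when $v$ lies in a fixed neighborhood of $0$. Outside that neighborhood it holds for large $k$ because $f_0\ge f_0(x)-1$ on $B$.

Suppose instead that $K_0^2(u,x)=\{0\}$, but $\inf\Phi_k<0$ for every $k$. Apply Theorem 2 to $\Phi_k$, with no constraint functions and with tolerance less than $|\inf\Phi_k|\le1$. At the resulting point, $\Phi_k(x^k,v^k)<0$. Therefore

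$$
v^k\ne0,\qquad k|v^k|\le1,\qquad k\|x^k-x\|^4\le1,\qquad f_0(x^k)<f_0(x).
$$

In particular $x^k\to x$ and $f_0(x^k)\to f_0(x)$. The Euclidean norm is smooth near $v^k$. For large $k$, (2.1) and (5.2) thus give

$$
y^k=-kv^k/|v^k|+\zeta^k\in A_{\varepsilon_k}(u+v^k,x^k),\qquad|\zeta^k|\le1,\quad\varepsilon_k=2+6c\sqrt k.
$$

By Proposition 3(a), a cluster point of $y^k/k$ is a unit vector in $K_0^2(u,x)$, a contradiction.

Fix $k$ with $\Phi_k\ge0$. Let $\tilde f_0=f_0+(k+1)\|\cdot-x\|^4$ on $B$, and $\tilde f_0=\infty$ elsewhere. Then

$$
\tilde f_0(z)\ge f_0(x)-k|v|+\|z-x\|^4\qquad\text{for }z\in F(u+v). \tag{5.3}
$$

Let $\bar p$ be the lsc hull of the optimal value function with objective $\tilde f_0$. By (5.3), $\bar p(u)=f_0(x)$ and $\bar p(u+v)\ge\bar p(u)-k|v|$ for all $v$.

By Proposition 2, each $y\in\partial_L\bar p(u)$ is a limit of multipliers satisfying (3.1) for the modified problem at points $(u^n,x^n)$, with tolerances tending to $0$, $u^n\to u$ and $\tilde f_0(x^n)\to f_0(x)$. Inequality (5.3) forces $x^n\to x$. By (5.2), the quartic term can be deleted with the tolerances still tending to $0$. Proposition 3(a) now gives

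$$
\partial_L\bar p(u)\subset K^2(u,x). \tag{5.4}
$$

Consider the Lipschitz envelope

$$
p^*(u')=\min_w\{\bar p(w)+(k+1)|w-u'|\}.
$$

It satisfies $p^*\le\bar p$ and $p^*(u)=\bar p(u)$. The lower bound on $\bar p$ shows that the minimum is attained and that each minimizer satisfies $|w-u|\le2(k+1)|u'-u|$. Hence $w\to u$ and $\bar p(w)\to\bar p(u)$ as $u'\to u$. Moreover,

$$
\bar p(w+v)-\bar p(w)\ge p^*(u'+v)-p^*(u'),
$$

so $\hat\partial p^*(u')\subset\hat\partial\bar p(w)$. By (5.4), the nonempty compact set $D=\partial_Lp^*(u)$ lies in $K^2(u,x)$.

Finally, $\partial p^*(u)=\operatorname{co}D$. Lebourg's mean value theorem and the upper semicontinuity of $\partial p^*$ [7] give

$$
p^*(u+v)\ge p^*(u)+\min_{y\in D}y\cdot v-o(|v|).
$$

Since $\tilde f_0(z)\ge p^*(u+v)$ for $z\in F(u+v)$, this proves (5.1) with $C=k+1$. The last assertion follows from Proposition 3(a). ∎

**Corollary.** *Under the hypotheses of Theorem 5, suppose that all $f_i$ are twice Fréchet differentiable at $x$. Let $w$ be a critical direction: $f_i'(x)w\le0$ for $i=0$ and for the active inequalities, and $f_i'(x)w=0$ for the equalities. Then some $y\in K^2(u,x)$ satisfies $\nabla_x^2l(x,y)[w,w]\ge0$.*

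**Proof.** For small $t>0$ take $z=x+tw$. Put $v_i=tf_i'(x)w-\Delta f_i(tw)$ for $i\in I(u,x)$, and $v_i=0$ otherwise. Then $z\in F(u+v)$ and $|v|=O(t^2)$. Since $f_0'(x)w\le0$, inequality (5.1) gives

$$
\tfrac12t^2\max_{y\in D}\nabla_x^2l(x,y)[w,w]\ge-o(t^2).
$$

Divide by $t^2$ and let $t\to0$. ∎

Conditions with a direction-dependent multiplier, such as Ioffe's [10], were left outside the approach of [20]. For smooth problems, Arutyunov [3] combined them with a codimension bound on Fritz John multipliers. The corollary obtains a condition of this kind from marginal values, with the multiplier in $K^2(u,x)$, and (5.1) is its counterpart for nonsmooth data.
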